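# Convergence rates of the smoothing method for mathematical programs with symmetric cone complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yan and Fukushima proved that stationary points of the Chen-Mangasarian smoothing of a mathematical program with symmetric cone complementarity constraints accumulate at C-stationary points. We obtain rates of convergence for every symmetric cone, without strict complementarity or second-order conditions. Let $\mu$ be the smoothing parameter and $\varepsilon$ the tolerance of the subproblem. Let $d\ge1$ bound the number of degenerate eigenvalues of the accumulation point in each irreducible factor of the cone. Under a constraint qualification weaker than theirs, the C-stationarity residual is $O(\varepsilon+\mu^{1/(d+1)})$ for every function in the class, and $O(\varepsilon+\mu^{2/(2d+1)})$ for the CHKS function. Under their positive definiteness condition, nondegeneracy and Lipschitz continuity of the derivatives, the CHKS rate also holds for Clarke stationarity of the implicit objective function, which C-stationarity does not imply. Both estimates use a nearby point chosen independently of the objective function, and among such choices the CHKS exponent is optimal. Finally, for definable data and almost every linear perturbation of the objective function, the same constraint qualification gives the rate $O(\varepsilon+\mu)$ for every convergent subsequence of iterates.

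**Keywords:** Symmetric cone complementarity constraints; Chen-Mangasarian smoothing functions; rate of convergence; Clarke stationarity

**AMS Subject Classification:** 90C33; 65K05

## 1 Introduction

Let $K$ be the cone of squares of a Euclidean Jordan algebra $J$. We study the mathematical program with symmetric cone complementarity constraints (MPSCCC)

$$
\begin{array}{ll}\min & f(x,y)\\ \text{s.t.} & x\in X,\\ & H(x,y)\in K,\quad G(x,y)\in K,\quad \langle H(x,y),G(x,y)\rangle=0,\end{array}\tag{1.1}
$$

where $f:R^n\times J\to R$ and $H,G:R^n\times J\to J$ are continuously differentiable. The set $X=\{x: g(x)\le0,\ h(x)=0\}$ is given by continuously differentiable functions that satisfy the Mangasarian-Fromovitz condition on $X$. The model covers complementarity constraints over the orthant, second-order cones and semidefinite cones [5].

Yan and Fukushima [18] replace the projection onto $K$ by a Chen-Mangasarian smoothing with parameter $\mu$. Their main result [18, Theorem 4.5] says that accumulation points of the resulting stationary points are C-stationary. Its principal hypothesis is that $G_y'^{\,*}H_y'$ is positive definite at feasible points. For second-order cones, later papers treat smoothing and approximation methods under linear independence conditions, with stronger stationarity under second-order or strict complementarity assumptions [19, 20]. An augmented Lagrangian method is studied in [10]. These stationarity results concern the limit, and do not say how small $\mu$ must be to reach a given accuracy.

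More is known for the orthant. Rates under linear independence and second-order conditions appear in [1, 13], and Bouza and Still [1] also discuss the genericity of such conditions. For bilevel programs with finitely many lower level inequalities, the gradients of barrier smoothings are studied in [8, 17]. We know of no published rate for the stationary points of the smoothed MPSCCC when strict complementarity fails.

Our aim is to prove a quantitative version of the theorem of Yan and Fukushima. We solve the smoothed problems to a tolerance $\varepsilon$ and assume a weaker constraint qualification, at the accumulation point only. Let $d\ge1$ bound the number of zero eigenvalues of $G-H$ at that point in each simple ideal of $J$. Theorem 4.3 has three parts.

- The C-stationarity residual is $O(\varepsilon+\mu^{\kappa/(d\kappa+1)})$, where $\kappa$ measures the tails of the smoothing function. One may always take $\kappa=1$, and $\kappa=2$ for the CHKS function.
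- For the CHKS function, the same rate holds for Clarke stationarity of $f(x,y(x))$, where $y(x)$ solves the complementarity system. This part assumes positive definiteness, nondegeneracy and Lipschitz continuous derivatives. It strengthens the conclusion of [18] even in the limit.
- For definable data, such as polynomials with the CHKS or sigmoid function, and almost every linear perturbation of $f$, the distance to the accumulation point is $O(\varepsilon+\mu)$. The constraints are not perturbed and may be degenerate.

The first two estimates are certified at a nearby point that does not depend on $f$. We prove that the CHKS exponent $2/(2d+1)$ is optimal for such certificates. We do not determine the best exponent for certificates that depend on $f$.

Section 2 collects facts on Jordan algebras. Section 3 compares the Jacobian of the smoothing function with the generalized Jacobian of the projection. Section 4 contains the algorithm and the main theorem, and Section 5 gives concluding remarks.

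We write $\partial$ for Clarke's generalized Jacobian or gradient [4], $P_K$ for the projection onto $K$, and $A^*$ for the adjoint of $A$. The letter $C$ denotes positive constants that may change from line to line. A vector $\xi$ is *paratingent* to a set $S$ at $w$ if $\xi=\lim(\tilde w^j-w^j)/t_j$ for some $t_j\downarrow0$ and some $w^j,\tilde w^j\in S$ that tend to $w$.

## 2 Euclidean Jordan algebras and the projection operator

The algebraic facts in this section are in [7]. The algebra $J$ is an orthogonal sum of simple ideals. On each of them the inner product is a positive multiple of the trace form. These factors affect only constants below, so we use the trace form. Let $e$ be the identity, $L(a)b=a\circ b$ and $Q(a)=2L(a)^2-L(a^2)$.

Every $z\in J$ has a spectral decomposition $z=\sum_i\lambda_ic_i$. Its Jordan frame gives the orthogonal Peirce decomposition $J=\bigoplus_{i\le j}J_{ij}$, where $J_{ii}=Rc_i$ and $L(z)$ acts on $J_{ij}=J_{ji}$ as the scalar $(\lambda_i+\lambda_j)/2$. We have $J_{ij}=\{0\}$ exactly when $c_i$ and $c_j$ belong to different simple ideals. Peirce spaces with disjoint index pairs have product zero. For distinct $i,j,l$,

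$$
a\in J_{ij},\ b\in J_{jl}\quad\Longrightarrow\quad a\circ b\in J_{il},\qquad \|a\circ b\|^2=\tfrac18\|a\|^2\|b\|^2. \tag{2.1}
$$

The Löwner operator of $\gamma:R\to R$ maps $z$ to $\sum_i\gamma(\lambda_i)c_i$. It is (continuously) differentiable at $z$ if and only if $\gamma$ is so at every $\lambda_i$. Its derivative then acts on $J_{ij}$ as the divided difference $[\lambda_i,\lambda_j]_\gamma$, which means $\gamma'(\lambda_i)$ when $\lambda_i=\lambda_j$ [14].

The Löwner operator of $t_+=\max\{t,0\}$ is $P_K$, and we denote its divided differences by $[\cdot,\cdot]_+$. Put $z_+=P_K(z)$, $z_-=z_+-z$ and $|z|=z_++z_-$. The complementarity set is

$$
\Omega=\{(u,v)\in K\times K:\langle u,v\rangle=0\}=\{(z_-,z_+):z\in J\}.
$$

For $b\in\operatorname{int}K$, the operator $Q(b)$ is self-adjoint, maps $K$ onto $K$, and satisfies $Q(b)^2=Q(b^2)$. The derivative of inversion at $b$ is $-Q(b)^{-1}$. Since $\exp L(a)=Q(\exp(a/2))$, each of the linear maps

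$$
S_a(u,v)=\big(\exp(L(a))u,\ \exp(-L(a))v\big),\qquad a\in J,
$$

carries $\Omega$ onto itself.

**Lemma 2.1** *Every $V\in\partial P_K(z)$ is self-adjoint and satisfies $0\preceq V\preceq I$ and $VL(|z|)=L(z_+)$. In particular, $V$ acts on $J_{ij}$ as $[\lambda_i,\lambda_j]_+$ whenever $(\lambda_i,\lambda_j)\ne(0,0)$.*

**Proof:** For $(\lambda_i,\lambda_j)\neq(0,0)$ we have

$$
[\lambda_i,\lambda_j]_+=\frac{(\lambda_i)_++(\lambda_j)_+}{|\lambda_i|+|\lambda_j|}.
$$

Thus the first assertion holds for the derivative of $P_K$ wherever it exists. It is preserved by limits and convex combinations. The same formula then gives the second assertion. □

## 3 The smoothing function and its Jacobian

A Chen-Mangasarian function is a continuously differentiable convex function $\phi:R\to R_+$ such that $0<\phi'<1$ and $\psi(t)=\phi(t)-t_+$ tends to zero as $|t|\to\infty$. Then $0<\psi\le\phi(0)$. We say that $\phi$ has *order* $\kappa\ge1$ if

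$$
\psi(t)\le C|t|^{1-\kappa}\qquad(t\ne0).\tag{3.1}
$$

Every Chen-Mangasarian function has order 1. The CHKS function $(\sqrt{t^2+4}+t)/2$ has order 2, and the sigmoid function $\ln(1+\exp t)$ has every order. Since $\psi$ is convex and monotone on each half-line, (3.1) implies

$$
|\psi'(t)|\le 2\psi(t/2)/|t|\le C|t|^{-\kappa}.\tag{3.2}
$$

Let $\Phi$ be the Löwner operator of $\phi$. For $\mu>0$, put

$$
\Lambda_\mu(z)=\mu\Phi(z/\mu),\qquad V_\mu(z)=\Lambda_\mu'(z)=\Phi'(z/\mu).
$$

Both $\psi(t)$ and $\phi(t)-t\phi'(t)$ lie in $[0,\phi(0)]$. Hence

$$
\|\Lambda_\mu(z)-z_+\|\le C\mu,\qquad \|\partial_\mu\Lambda_\mu(z)\|\le C.\tag{3.3}
$$

The next lemma is the known Jacobian consistency property; see [3] and [18, Lemma 4.5]. We need it for cluster points, and include a proof based on the integral representation of Chen and Mangasarian [2].

**Lemma 3.1** *If $z_k\to\bar z$ and $\mu_k\to0$, every cluster point of $V_{\mu_k}(z_k)$ belongs to $\partial P_K(\bar z)$.*

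**Proof:** The function $\phi'$ is a continuous distribution function, and

$$
V_\mu(z)=\int P_K'(z-\mu se)\,d\phi'(s).
$$

Indeed, the integrand exists for all but finitely many $s$, and both sides act on $J_{ij}$ as the mean of $\phi'(t/\mu)$ over the segment between $\lambda_i$ and $\lambda_j$. The set $\partial P_K(\bar z)$ is compact and convex, and $\partial P_K$ is upper semicontinuous. Jensen's inequality and dominated convergence therefore give $\operatorname{dist}(V_{\mu_k}(z_k),\partial P_K(\bar z))\to0$. □

To obtain a rate, we set some eigenvalues of $z$ to zero. The threshold is placed in a multiplicative gap of the spectrum.

**Proposition 3.2** *Let $\phi$ have order $\kappa$, and fix an integer $d\ge1$ and $\delta\in(0,1]$. Suppose that $\eta=\mu^{\kappa/(d\kappa+1)}\le1/2$ and that $z=\sum_i\lambda_ic_i$ has at most $d$ eigenvalues in $[-\delta,\delta]$ in each simple ideal. Then there are an index set $\beta$, containing every $i$ with $\lambda_i=0$, and an operator $\tilde V$ such that*

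$$
\tilde z=\sum_{i\notin\beta}\lambda_ic_i,\qquad \tilde V\in\partial P_K(\tilde z),\qquad \|z-\tilde z\|+\|V_\mu(z)-\tilde V\|\le C\eta .
$$

*Moreover, $\tilde V=V_\mu(z)$ on $J_\beta=\bigoplus_{i\le j,\ i,j\in\beta}J_{ij}$. The constant does not depend on $z$ or $\mu$.*

**Proof:** Put $t_m=\delta\eta^{d-m}$ for $m=0,\dots,d$. Then

$$
\mu\le t_0/\delta,\qquad(\mu/t_0)^\kappa=\eta/\delta^\kappa.\tag{3.4}
$$

In each simple ideal, one of the $d+1$ intervals $[0,t_0],(t_0,t_1],\dots,(t_{d-1},t_d]$ contains no $|\lambda_i|$. Let $t_m$ be its right endpoint, and put into $\beta$ the indices of this ideal with $|\lambda_i|\le t_m$. There are none if $m=0$. If $m\ge1$, they satisfy $|\lambda_i|\le t_{m-1}=\eta t_m\le\eta$. Thus $\|z-\tilde z\|\le C\eta$.

Define

$$
\tilde V=\lim_{s\downarrow0}V_{s\mu}\big(\tilde z+s(z-\tilde z)\big).
$$

On $J_\beta$ these operators do not depend on $s$. On every other Peirce space they converge to $[\tilde\lambda_i,\tilde\lambda_j]_+$, where $\tilde\lambda_i$ are the eigenvalues of $\tilde z$. So the limit exists, and it lies in $\partial P_K(\tilde z)$ by Lemma 3.1.

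Let $\Delta_{ij}$ be the scalar by which $V_\mu(z)-\tilde V$ acts on $J_{ij}$. It suffices to bound it when $i$ and $j$ belong to one simple ideal and $i\notin\beta$.

If $j\notin\beta$, then $\Delta_{ij}=[\lambda_i/\mu,\lambda_j/\mu]_\psi$ and $|\lambda_i|,|\lambda_j|>t_0$. We use (3.2) if the two eigenvalues have the same sign, and (3.1) otherwise. In both cases (3.4) gives $|\Delta_{ij}|\le C(\mu/t_0)^\kappa\le C\eta$.

If $j\in\beta$, then $m\geq1$, and $\tilde V$ acts as 1 for $\lambda_i>0$ and as 0 for $\lambda_i<0$. From $\mu\phi(t/\mu)=t_++\mu\psi(t/\mu)$ and (3.4) we get

$$
|\Delta_{ij}|\le\frac{|\lambda_j|+\mu\phi(0)}{|\lambda_i|-|\lambda_j|}\le\frac{(1+\phi(0)/\delta)\,t_{m-1}}{t_m-t_{m-1}}\le C\eta .
$$

The Peirce spaces are orthogonal, so $\|V_\mu(z)-\tilde V\|\le C\eta$. □

The next result shows that no other choice of $\tilde z$ gives a better order for the CHKS function, even if the Jordan frame is allowed to change.

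**Proposition 3.3** *Let $J$ be simple of rank $d$. Suppose that $1-\phi'(t)\ge t^{-\kappa}/C$ for $t\ge1$, which holds for the CHKS function with $\kappa=2$. Put $\eta=\mu^{\kappa/(d\kappa+1)}$, where $0<\mu<1$. Then there is a point $z$ with $\|z\|\le C\eta$ such that, for every $\tilde z\in J$,*

$$
\|z-\tilde z\|+\max_{\|\sigma\|=1}\operatorname{dist}\big(V_\mu(z)\sigma,\ \partial P_K(\tilde z)\sigma\big)\ge\eta/C.\tag{3.5}
$$

*For an arbitrary Chen-Mangasarian function, the same holds with $\eta=\mu^{1/d}$.*

**Proof:** Fix a Jordan frame and put

$$
z=\sum_{i=1}^d(-1)^{i-1}\eta^{d+1-i}c_i,\qquad V=V_\mu(z),\qquad E=J_{11}\oplus J_{12}\oplus J_{23}\oplus\cdots\oplus J_{d-1,d}.
$$

We first show that $V(I-V)\succeq(\eta/C)I$ on the invariant subspace $E$. On $J_{11}$, the operator $V$ acts as $\phi'(\eta^{-1/\kappa})$ in the first case and as $\phi'(1)$ in the second, so the bound holds there. On $J_{i,i+1}$, it acts as the mean of $\phi'(t/\mu)$ over a segment that the origin divides in the ratio $\eta:1$. Since $\phi'$ is nondecreasing, $V(I-V)$ is at least $\phi'(0)(1-\phi'(0))\eta/(1+\eta)^2$ on this space.

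Next, the linear map $s\mapsto L(s)|_E$ is injective. Suppose that $s\circ E=\{0\}$, so that $s\circ c_1=0$. If $s\circ c_i=0$ for some $i<d$, all Peirce components $s_{il}$ of $s$ vanish. For $0\ne a\in J_{i,i+1}$ we then have

$$
0=a\circ s=a\circ s_{i+1,i+1}+\sum_{l\ne i,i+1}a\circ s_{i+1,l}.
$$

The terms lie in different Peirce spaces, so each is zero. By $a\circ c_{i+1}=a/2$ and (2.1), all components $s_{i+1,l}$ vanish, that is, $s\circ c_{i+1}=0$. Induction gives $s=0$.

Let $\Pi$ be the orthogonal projection onto $E$. The two facts just proved yield

$$
\|V(I-V)L(s)\|\ge\frac{\eta}{C}\|\Pi L(s)\|=\frac{\eta}{C}\|L(s)\Pi\|\ge\frac{\eta}{C}\|s\|\qquad(s\in J).\tag{3.6}
$$

If $\tilde z=0$, then (3.5) follows from $\|z\|\ge\e\!\!\!\eta$. Otherwise, let $s$ be obtained from $\tilde z$ by replacing each eigenvalue by its sign, so that $\|s\|\ge1$. Split the self-adjoint operator $L(s)$ into positive and negative parts, $L(s)=L_+-L_-$. Both parts have norm at most 1. By Lemma 2.1,

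$$
\tilde VL_+=L_+,\qquad \tilde VL_-=0\qquad\text{for all }\tilde V\in\partial P_K(\tilde z).
$$

By (3.6), one of $(I-V)L_+$ and $VL_-$ has norm at least $\eta/C$. Passing to adjoints, we find a unit vector $\sigma$ such that $L_+(I-V)\sigma$ or $L_-V\sigma$ has norm at least $\eta/C$. For every $\tilde V\in\partial P_K(\tilde z)$, these two vectors equal $L_+(\tilde V-V)\sigma$ and $L_-(V-\tilde V)\sigma$. This proves (3.5). □

For the CHKS function, the operator of Proposition 3.2 has a further property. Its proof uses the primal-dual scaling familiar from interior-point methods [12]. For the role of limits of chords in Lipschitz inversion, see Kummer [9].

**Lemma 3.4** *Let $\phi$ be the CHKS function, and let $\tilde z,\tilde V$ be given by Proposition 3.2. If $\tilde Vp+(I-\tilde V)q=0$, then $(p,q)$ is paratingent to $\Omega$ at $(\tilde z_-,\tilde z_+)$.*

**Proof:** The hypothesis reads $q=\tilde V(q-p)$. Split $p=p^\beta+p^\perp$ and $q=q^\beta+q^\perp$ along the $\tilde V$-invariant subspaces $J_\beta$ and $J_\beta^\perp$.

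The operator $L(|\tilde z|)$ is invertible on $J_\beta^\perp$, so $p^\perp-q^\perp=|\tilde z|\circ a$ for some $a$. Lemma 2.1 gives

$$
(p^\perp,q^\perp)=(a\circ\tilde z_-,\,-a\circ\tilde z_+).
$$

We now work in the subalgebra $J_\beta$, unless it is zero. For $\zeta\in J_\beta$, the elements $v=\Lambda_\mu(\zeta)$ and $u=v-\zeta$ are interior to its cone. They satisfy $v=\mu^2u^{-1}$, because $\phi(t)(\phi(t)-t)=1$. At $\zeta=z-\tilde z$, the derivative of $v$ is $\tilde V|_{J_\beta}$. Differentiating in the direction $q^\beta-p^\beta$ therefore gives

$$
q^\beta=-\mu^2Q(u)^{-1}p^\beta.
$$

With $T=Q((u/\mu)^{1/2})$ and $b=T^{-1}p^\beta$, this means $(p^\beta,q^\beta)=(Tb,-T^{-1}b)$.

Both $\tilde z_-$ and $\tilde z_+$ are orthogonal to $J_\beta$. Hence, for $t>0$, the points

$$
P_t^\pm=(\tilde z_-+tTb_\pm,\ \tilde z_++tT^{-1}b_\mp)
$$

belong to $\Omega$, and so does $S_{ta}P_t^+$. Finally, $(S_{ta}P_t^+-P_t^-)/t\to(p,q)$ as $t\downarrow0$. □

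## 4 Algorithm and convergence analysis

Write $w=(x,y)$, $F=(H,G)$ and $Z=G-H$, and put

$$
\omega_\mu(w)=G(w)-\Lambda_\mu(Z(w)),\qquad A(w,V)=VH'(w)+(I-V)G'(w).
$$

Thus $\omega_\mu'(w)=A(w,V_\mu(Z(w)))$. After elimination of the slack variables, the smoothed problem of [18] is

$$
\min\ f(w)\quad\text{s.t.}\quad x\in X,\quad\omega_\mu(w)=0.\tag{4.1}
$$

For $x\in X$, let

$$
N_X(x)=\{\nabla g(x)\zeta+\nabla h(x)\zeta':\zeta\ge0,\ \zeta^Tg(x)=0\},\qquad N(w)=N_X(x)\times\{0\}.
$$

The Mangasarian-Fromovitz condition ensures that $N_X$ has a closed graph. A feasible point $w$ of (1.1) is *C-stationary* if

$$
0\in\nabla f(w)+A(w,V)^*\sigma+N(w)\quad\text{for some }\sigma\in J,\ V\in\partial P_K(Z(w)).
$$

This is the notion used in [18]. For $x\in X$ and $z\in J$, we define the residual

$$
\mathcal R(w,z)=\|F(w)-(z_-,z_+)\|+\inf_{V\in\partial P_K(z),\ \sigma\in J}\operatorname{dist}\big(0,\nabla f(w)+A(w,V)^*\sigma+N(w)\big).
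$$

It tests the multiplier conditions at a nearby complementary pair, as in the notion of approximate C-stationarity used for vertical complementarity constraints in [15].

**Algorithm 1**

Step 1. Fix sequences $\mu_k>0$ and $\varepsilon_k\ge0$ that tend to zero, and let $k=1$.

Step 2. Compute $w_k=(x_k,y_k)\in X\times J$, $\sigma_k\in J$ and $\nu_k\in N(w_k)$ such that, with $V_k=V_{\mu_k}(Z(w_k))$,

$$
\|\omega_{\mu_k}(w_k)\|\le\varepsilon_k,\qquad\|\nabla f(w_k)+A(w_k,V_k)^*\sigma_k+\nu_k\|\le\varepsilon_k.\tag{4.2}
$$

Step 3. Increase $k$ by one and return to Step 2.

The method of [18] is the case $\varepsilon_k=0$. At an accumulation point $\bar w=(\bar x,\bar y)$ we use the following constraint qualification.

**Assumption 1.** If $V\in\partial P_K(Z(\bar w))$ and $0\in A(\bar w,V)^*\sigma+N(\bar w)$, then $\sigma=0$.

**Lemma 4.1** *Suppose that $G_y'(\bar w)^*H_y'(\bar w)$ is positive definite at a feasible point $\bar w$. Then $VH_y'(\bar w)+(I-V)G_y'(\bar w)$ is nonsingular for every self-adjoint $V$ with $0\preceq V\preceq I$, and Assumption 1 holds. Moreover, near $\bar w$ the set $F^{-1}(\Omega)$ is the graph of a Lipschitz function $y(\cdot)$ defined on a neighborhood of $\bar x$.*

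**Proof:** Let $\xi$ lie in the kernel, and put $p=H_y'(\bar w)\xi$ and $q=G_y'(\bar w)\xi$. Then $q=V(q-p)$ and $p=(V-I)(q-p)$. Hence $\langle p,q\rangle\le0$, which forces $\xi=0$. Assumption 1 follows from the $y$-component of its inclusion. The last claim follows by applying Clarke's chain rule and implicit function theorem [4, Sections 2.6 and 7.1] to the equation $G-P_K(Z)=0$. □

In this situation we call $\hat f(x)=f(x,y(x))$ the *implicit objective function*. The next assumption is needed only for the statement about $\hat f$.

**Assumption 2.** (a) $G_y'(\bar w)^*H_y'(\bar w)$ is positive definite. (b) $\nabla f$ and $F'$ are Lipschitz near $\bar w$. (c) The point $\bar w$ is nondegenerate, that is,

$$
\operatorname{range}F'(\bar w)+\{(a\circ H(\bar w),-a\circ G(\bar w)):a\in J\}=J\times J .
$$

For the orthant, (c) says that the gradients of the active components of $H$ and $G$ are linearly independent.

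For the last part of the theorem, *definable* refers to a fixed o-minimal expansion of the real field. Semialgebraic functions, including the CHKS function, are definable in every such structure, and one may also add the exponential function [16]. We use three standard results from [6]:

- *Monotonicity.* A definable function of $t$ is continuous and monotone on some interval $(0,t_0)$.
- *Definable choice.* A definable family of nonempty sets has a definable selection.
- *Cell decomposition.* Finitely many definable functions are $C^1$ on each cell of some finite cell decomposition. A definable set with empty interior has a closure of measure zero.

The following lemma is a simple form of the generic Verdier property; compare Loi [11].

**Lemma 4.2** *Let $U$ be an open box, and let $\vartheta$ be a definable $C^1$ function on $U\times(0,t_0)$. Suppose that $\vartheta(\alpha,t)=O(1)$ as $t\downarrow0$ for each $\alpha\in U$. Then $\nabla_\alpha\vartheta(\alpha,t)=O(1)$ for each $\alpha$ outside a set of measure zero.*

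**Proof:** By monotonicity, $\partial\vartheta/\partial\alpha_i$ has a limit in $[-\infty,\infty]$ as $t\downarrow0$. If the assertion fails, we may assume that for some $i$ this limit is $+\infty$ on a box. Choose a definable $t_1(\alpha)>0$ such that $|\vartheta|\le1/t_1(\alpha)$ and $\partial\vartheta/\partial\alpha_i\ge0$ for $t<t_1(\alpha)$. On a smaller box, $t_1$ is bounded away from zero. By Fatou's lemma, the integral of $\partial\vartheta/\partial\alpha_i$ over a segment in the $i$th coordinate direction tends to infinity. This contradicts the uniform bound on $\vartheta$. □

**Theorem 4.3** *Let $\phi$ be a Chen-Mangasarian function of order $\kappa$. Suppose that a subsequence of the iterates of Algorithm 1, again denoted by $\{w_k\}$, converges to a point $\bar w$ at which Assumption 1 holds. Let $d\ge1$ be an integer such that $Z(\bar w)$ has at most $d$ zero eigenvalues in each simple ideal, and put*

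$$
\tau_k=\varepsilon_k+\mu_k^{\kappa/(d\kappa+1)}.
$$

*(a) The point $\bar w$ is C-stationary, and there are $\tilde z_k\in J$ with $\mathcal R(w_k,\tilde z_k)=O(\tau_k)$.*

*(b) Let $\phi$ be the CHKS function, with $\kappa=2$, and let Assumption 2 hold. Then $0\in\partial\hat f(\bar x)+N_X(\bar x)$, and there are $\tilde x_k\in R^n$ with*

$$
\|x_k-\tilde x_k\|+\operatorname{dist}\big(0,\partial\hat f(\tilde x_k)+N_X(x_k)\big)=O\big(\varepsilon_k+\mu_k^{2/(2d+1)}\big).\tag{4.3}
$$

*(c) Let $f,H,G,g,h$ and $\phi$ be definable. There is a closed set $\mathcal B\subseteq R^n\times J$ of measure zero, depending only on these data, with the following property. If the algorithm is applied to the objective function $f(w)-\langle\alpha,w\rangle$ with $\alpha\notin\mathcal B$, then every subsequence as above satisfies*

$$
\|w_k-\bar w\|=O(\varepsilon_k+\mu_k).
$$

*In (a) and (b), the points $\tilde z_k$ and $\tilde x_k$ are constructed from $w_k$ and $\mu_k$ without using $f$ or the multipliers.*

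**Proof:** (a) Put $z_k=Z(w_k)$. By (3.3) and (4.2),

$$
\|F(w_k)-((z_k)_-,(z_k)_+)\|=\sqrt2\,\|G(w_k)-(z_k)_+\|\le C(\varepsilon_k+\mu_k).\tag{4.4}
$$

Hence $\bar w$ is feasible. Suppose that $\|\sigma_k\|\to\infty$ along a subsequence. Dividing the second inequality in (4.2) by $\|\sigma_k\|$ shows that $\nu_k/\|\sigma_k\|$ is bounded. Passing to a cluster point and using Lemma 3.1, we contradict Assumption 1. Thus $\{\sigma_k\}$ is bounded, and so is $\{\nu_k\}$. A cluster point of $(V_k,\sigma_k,\nu_k)$ shows that $\bar w$ is C-stationary.

Choose $\delta\in(0,1]$ smaller than the modulus of every nonzero eigenvalue of $Z(\bar w)$. For large $k$, Proposition 3.2 applies to $z_k$ and gives $\tilde z_k$ and $\tilde V_k\in\partial P_K(\tilde z_k)$. Write $P_k=((\tilde z_k)_-,(\tilde z_k)_+)$. Since $P_K$ is nonexpansive, (4.4) and Proposition 3.2 give

$$
\|F(w_k)-P_k\|+\|V_k-\tilde V_k\|\le C\tau_k.\tag{4.5}
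$$

As $\{\sigma_k\}$ is bounded, replacing $V_k$ by $\tilde V_k$ in (4.2) causes an error of order $\tau_k$. This proves (a).

(b) Define $\Theta(w,a)=S_aF(w)$. Then $\Theta^{-1}(\Omega)=F^{-1}(\Omega)\times J$, and Assumption 2(c) says that $\Theta'(\bar w,0)$ is onto. Hence $\Theta$ is a $C^1$ submersion near $(\bar w,0)$. By (4.5), for large $k$ there are $\tilde w_k=(\tilde x_k,\tilde y_k)$ and $a_k$ with

$$
\Theta(\tilde w_k,a_k)=P_k,\qquad\|\tilde w_k-w_k\|+\|a_k\|\le C\tau_k .
$$

In particular $F(\tilde w_k)\in\Omega$, so $\tilde y_k=y(\tilde x_k)$.

Put $B_k=[\,\tilde V_k,\ I-\tilde V_k\,]\,S_{a_k}F'(\tilde w_k)$. Assumption 2(b) and (4.5) imply $\|B_k-A(w_k,V_k)\|\le C\tau_k$, and therefore

$$
\|\nabla f(\tilde w_k)+B_k^*\sigma_k+\nu_k\|\le C\tau_k.\tag{4.6}
$$

By Lemma 4.1 and compactness, the $y$-blocks of $B_k$ have uniformly bounded inverses for large $k$. So each $\xi_x\in R^n$ extends to a vector $\xi=(\xi_x,\xi_y)$ with $B_k\xi=0$ and $\|\xi\|\le C\|\xi_x\|$.

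By Lemma 3.4, the vector $\Theta'(\tilde w_k,a_k)(\xi,0)=S_{a_k}F'(\tilde w_k)\xi$ is paratingent to $\Omega$ at $P_k$. In suitable $C^1$ coordinates, $\Theta$ is a linear projection and $\Theta^{-1}(\Omega)$ is locally the product of $\Omega$ with a vector space. The derivative of a $C^1$ diffeomorphism preserves paratingent vectors. Thus $(\xi,0)$ is paratingent to $\Theta^{-1}(\Omega)$ at $(\tilde w_k,a_k)$, and $\xi$ is paratingent to the graph of $y(\cdot)$ at $\tilde w_k$. Taking difference quotients of $f$ along the corresponding chords gives

$$
f'(\tilde w_k)\xi\le\hat f^\circ(\tilde x_k;\xi_x),
$$

where $\hat f^\circ$ is Clarke's directional derivative.

Write $\nu_k=(n_k,0)$. Pairing the vector in (4.6) with $\xi$, we obtain

$$
\langle-n_k,\xi_x\rangle\le\hat f^\circ(\tilde x_k;\xi_x)+C\tau_k\|\xi_x\|\qquad(\xi_x\in R^n).
$$

The right side is the support function of the sum of $\partial\hat f(\tilde x_k)$ and the ball of radius $C\tau_k$. This proves (4.3). Since $\partial\hat f$ and $N_X$ have closed graphs and $\{n_k\}$ is bounded, we also get $0\in\partial\hat f(\bar x)+N_X(\bar x)$.

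(c) Let $\Sigma(\alpha,M,t)$ be the set of $w\in X\times J$ for which there are $\mu\in(0,t]$, $\|\sigma\|\le M$ and $\nu\in N(w)$ such that

$$
\omega=\omega_\mu(w),\qquad\pi=\nabla f(w)-\alpha+\omega_\mu'(w)^*\sigma+\nu
$$

both have norm at most $t$. For given $(\alpha,\bar w,M)$, put

$$
\rho(t)=\inf\Big\{\|w-\bar w\|+\frac{t}{\|w-\bar w\|}:\ w\in\Sigma(\alpha,M,t),\ w\ne\bar w\Big\}\in[2\sqrt t,\infty].
$$

Let $\mathcal B_0$ be the set of $\alpha$ for which $\liminf_{t\downarrow0}\rho(t)=0$ for some $(\bar w,M)$. This set is definable. By the boundedness of the multipliers proved in (a), it contains every $\alpha$ for which the asserted estimate can fail. It suffices to show that $\mathcal B_0$ has empty interior, since we may then take its closure as $\mathcal B$.

Suppose that it has interior points. Choose $\bar w(\alpha)$ and $M(\alpha)$ definably. By monotonicity, $\rho(t)\to0$. For small $t$, definable choice gives $w(\alpha,t)\in\Sigma(\alpha,M(\alpha),t)$, together with $\mu,\sigma,\nu$, such that for each $\alpha$

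$$
w(\alpha,t)\to\bar w(\alpha),\qquad\|w(\alpha,t)-\bar w(\alpha)\|/t\to\infty\qquad(t\downarrow0).\tag{4.7}
$$

By cell decomposition, there are an open box $U$ and $t_0>0$ such that $\bar w$ is $C^1$ on $U$, while $w$ and $\mu$ are $C^1$ on $U\times(0,t_0)$. Then $\omega$ is also $C^1$ there.

Define

$$
\chi(\alpha,t)=f(w)-\langle\alpha,w\rangle,\qquad\chi_0(\alpha)=f(\bar w)-\langle\alpha,\bar w\rangle,
$$

and let $D$ denote the differential in $(\alpha,t)$. The function $h(x(\alpha,t))$ vanishes identically, and $g_i(x(\alpha,t))$ has a maximum wherever $g_i$ is active. Hence $\langle\nu,Dw\rangle=0$. Also $D\omega=\omega_\mu'(w)Dw-\partial_\mu\Lambda_\mu(Z(w))D\mu$. It follows that

$$
D\chi=-\langle w,D\alpha\rangle+\langle\pi,Dw\rangle-\langle\sigma,D\omega\rangle-\langle\sigma,\partial_\mu\Lambda_\mu(Z(w))\rangle D\mu.\tag{4.8}
$$

Fix $\alpha$. Near $t=0$, the coordinates of $w$, $\omega$ and $\mu$ are monotone in $t$. Their total variations on $(0,t)$ are therefore $O(1)$, $O(t)$ and $O(t)$, respectively. Integrating (4.8) in $t$, and using $\|\pi\|\le t$ and (3.3), we obtain $\chi-\chi_0=O(t)$.

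We may now apply Lemma 4.2 to the coordinates of $w$, $\omega/t$, $\mu/t$ and $(\chi-\chi_0)/t$. For almost every $\alpha\in U$, it gives

$$
\partial_\alpha w=O(1),\qquad\partial_\alpha\omega=O(t),\qquad\nabla_\alpha\mu=O(t),\qquad\nabla_\alpha\chi=\nabla\chi_0(\alpha)+O(t).
$$

The $\alpha$-component of (4.8) then yields $w(\alpha,t)=-\nabla\chi_0(\alpha)+O(t)$. Hence $\bar w(\alpha)=-\nabla\chi_0(\alpha)$ and $\|w(\alpha,t)-\bar w(\alpha)\|=O(t)$. This contradicts (4.7). □

**Remark 4.1 (Optimality in (a) and (b)).** Let $J$ be simple of rank $d$, identify $R^n$ with $J$, and let $X$ be the unit ball. Take the CHKS function, $H=y-x$ and $G=y$. Then $y(x)=P_K(x)$, and both assumptions hold at the origin for linear $f$.

For small $\mu$, let $z$ be given by Proposition 3.3, and put $V=V_\mu(z)$ and $w=(z,\Lambda_\mu(z))$. For every unit vector $\sigma$, the point $w$ is an exact stationary point of (4.1), with multiplier $-\sigma$, for

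$$
f(x,y)=\langle\sigma,y\rangle-\langle V\sigma,x\rangle.
$$

Here $A(w,\tilde V)=[-\tilde V,\ I]$, so

$$
\sqrt2\,\mathcal R(w,\tilde z)\ge\|z-\tilde z\|+\operatorname{dist}(V\sigma,\partial P_K(\tilde z)\sigma),\qquad\partial\hat f(\tilde x)=\partial P_K(\tilde x)\sigma-V\sigma .
$$

Suppose that $\tilde z$ or $\tilde x$ is chosen independently of $f$. By (3.5), one of these objective functions makes the corresponding residual at least $\mu^{2/(2d+1)}/C$. The last assertion of Proposition 3.3 shows in the same way that no Chen-Mangasarian function achieves an exponent above $1/d$ with such a choice.

**Remark 4.2 (Optimality in (c)).** Take $K=R_+$ and the constraints of Remark 4.1, so that $y=\mu\phi(x/\mu)$ in (4.1). For $f=y-x/2$ and every small $\alpha$, the smoothed problem has a stationary point $\mu(t_\alpha,\phi(t_\alpha))$, with $t_\alpha$ independent of $\mu$. Thus the order $\mu$ is attained for an open set of perturbations.

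The exceptional set is also needed. For the CHKS function and $f=y-x+x^{m+1}/(m+1)$ with $m\ge1$, stationarity reads $1-\phi'(x/\mu)=x^m$. This equation has a solution $x\sim\mu^{2/(m+2)}$.

**Remark 4.3 (The whole sequence).** Suppose that the iterates are bounded and that Assumption 1 holds at every accumulation point. A subsequence argument then gives $\inf_z\mathcal R(w_k,z)=O(\tau_k)$ for the whole sequence, with $d$ equal to the largest rank of a simple ideal.

Boundedness is asserted in [18, Theorem 4.5(a)], but it requires an additional hypothesis. Take $K=R_+$, $X=[0,1]$, $f=0$ and $H=G=y(1-xy)$. Then $G_y'H_y'=1$ at every feasible point, whereas $(\mu-\mu^3\phi(0),1/\mu)$ is stationary for (4.1) for small $\mu$.

Our last example shows that part (b) excludes points that the theorem of [18] allows.

**Example 4.1** Let $K=\{y\in R^3:y_1\ge\|(y_2,y_3)\|\}$, with the usual inner product, and let $X$ be the unit ball. Put

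$$
H=y,\qquad G=2y-x,\qquad f=x_2-3y_2-\sqrt3\,y_3.
$$

Assumption 2 holds at every feasible point. Where $P_K'$ exists, it equals $0$, $I$ or

$$
\frac12\begin{pmatrix}1&b^T\\ b&(1+\rho)I-\rho bb^T\end{pmatrix},\qquad b\in R^2,\quad\|b\|=1,\quad|\rho|<1.
$$

All these values occur arbitrarily near the origin. Averaging over $b=(\pm1,0)$ and letting $\rho\to1$ gives $V=\operatorname{diag}(\frac12,\frac12,1)\in\partial P_K(0)$. With $\sigma=(0,2,\sqrt3)$ we have $\nabla f+A(0,V)^*\sigma=0$, so the origin is C-stationary.

On the other hand, $y(x)=P_K(x)/2$. Thus $\hat f(x)=x_2-\langle m,P_K(x)\rangle$ with $m=(0,\frac32,\frac{\sqrt3}2)$. The unit vector $\xi=(0,-\frac12,\frac{\sqrt3}2)$ is orthogonal to $m$, so the formula above gives $|\langle\xi,P_K'(x)m\rangle|\le\sqrt3/4$. Consequently

$$
\hat f^\circ(0;\xi)\le-\tfrac12+\tfrac{\sqrt3}4<0 .
$$

By Theorem 4.3(b), the origin is not an accumulation point of Algorithm 1 with the CHKS function.

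## 5 Conclusion

We have given the smoothing method of Yan and Fukushima an explicit rate on every symmetric cone, under a weaker constraint qualification and with inexact subproblems. The exponent depends only on the tails of the smoothing function and on the degeneracy within one irreducible factor. Under Assumption 2, the CHKS method also approaches Clarke stationarity of the implicit objective function at this rate. For definable data and almost every linear perturbation of the objective function, the distance to the accumulation point is of order $\varepsilon+\mu$.

The CHKS exponent $2/(2d+1)$ is optimal when the certifying point is independent of the objective function. Our lower bound does not cover points that depend on it, and we have not determined the best exponent in that case.
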